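# Exact control refinement for nonlinear descriptor systems: the size of finite abstractions via incidence geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller for a finite abstraction can be refined without error if every abstract run is a trajectory of the plant. We ask how large such an abstraction must be to represent, within $\varepsilon$, all state trajectories of a smooth discrete-time descriptor system near an equilibrium with reachable linearisation. With $n$ states and $p<n$ inputs, refinement with error $\varepsilon$ takes order $\varepsilon^{-(n+p)}$ transitions. Under a constant-rank condition, automatic for $p=1$, we prove that exact refinement is possible at this cost if and only if the system is static feedback linearisable. Every other system loses a power of $1/\varepsilon$. For generic smooth systems the optimal size is of order $\varepsilon^{-(n+p\lceil n/p\rceil)}$. For analytic systems with two states and one input it is of order either $\varepsilon^{-3}$ or $\varepsilon^{-4}$.

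## 1. Introduction

Models of mechanical, electrical and process systems often combine difference equations with algebraic constraints. A certified controller for such a descriptor system can be designed on a simpler abstraction and then refined to the plant. For linear descriptor systems, Chen et al. (2017) showed that a simulation relation from the abstraction to the plant, covering the initial states, makes this refinement exact. They named approximate refinement and nonlinear systems as the next steps. Haesaert et al. (2021) took up the first for linear systems. This paper addresses the second, for the finite abstractions on which synthesis algorithms run.

Exact finite models are known for controllable linear systems (Tabuada and Pappas, 2006) and for flat systems (Tabuada, 2004). In motion planning they appear as state lattices, in which grid points are joined by feasible motions (Pivtoraiko et al., 2009). For general nonlinear systems, symbolic control mostly uses approximate relations instead (Pola et al., 2008; Tabuada, 2008). These results are constructions, and they do not say what exactness must cost. The lower bounds of Delimpaltadakis and Gleizer (2025) measure the information needed to describe trajectories, and do not require abstract runs to be feasible.

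We prove lower bounds that come from this requirement. The setting is a smooth system with $n$ states and $p<n$ inputs, near an equilibrium with reachable linearisation, and the output is the full state. An abstraction must represent all small trajectories within $\varepsilon$, and the plant must reproduce its runs within $\delta\le\varepsilon$. For $\delta=\varepsilon$, the least number of transitions is of order $\varepsilon^{-(n+p)}$. For smaller $\delta$ we obtain the following.

- **Rigidity (Theorem 8).** Under a constant-rank condition, a system that is not static feedback linearisable needs more transitions by a factor of order at least $\min\{\varepsilon/\delta,1/\varepsilon\}^{1/6}$. A linearisable system needs no such factor, even for $\delta=0$.
- **The generic cost (Theorem 9).** For generic smooth systems, the optimal exact abstraction has size of order $\varepsilon^{-(n+p\lceil n/p\rceil)}$. This is at least the square of the number of grid cells, and a state lattice attains it.
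- **A dichotomy in the plane (Theorem 11).** For analytic systems with $n=2$ and $p=1$, the optimal exact size is of order $\varepsilon^{-3}$ in the linearisable case and $\varepsilon^{-4}$ otherwise.

The successors of a state form a $p$-dimensional surface, so an exact abstraction is a configuration of points and surfaces with many incidences. We bound these with the theorems of Kővári et al. (1954) and Székely (1997). The principle that generic relations have few incidences is known from model theory (Chapuis et al., 2002) and from distance problems (Alon et al., 2025).

Section 2 sets out the framework and the problem. Section 3 gives the constructions and then the main results, and Section 4 concludes.

## 2. The framework

### 2.1 Nonlinear descriptor systems

We consider a descriptor system (DS) $\Sigma$ of the form

$$F(x(t+1),x(t),u(t))=0,\qquad t\in\mathbb N, \tag{1}$$

with state and output $x(t)\in\mathbb R^n$ and input $u(t)\in\mathbb R^p$, where $1\le p<n$. The map $F:\mathbb R^{2n+p}\to\mathbb R^n$ is $C^\infty$ and $F(0)=0$. We write the linearisation at the origin as $Ex^+=Ax+Bu$. The following assumption holds throughout.

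**Assumption 1.** The matrix $B$ has rank $p$, the matrix $M=[E\ \ {-B}]$ has rank $n$, and $[\lambda E-A\ \ B]$ has rank $n$ for all $\lambda\in\mathbb C$.

The first two conditions are those of Chen et al. (2017). By the implicit function theorem, the solutions of (1) near the origin have a driving variable representation

$$x^+=f(x,s),\qquad u=g(x,s), \tag{2}$$

where $(x,s)$ ranges over a neighbourhood $\Omega$ of $0\in\mathbb R^{n+p}$ and $f,g$ vanish at $0$. From now on, $\Sigma$ means this local branch.

Let $A_d=\partial_xf(0)$ and $B_d=\partial_sf(0)$. Since $B$ is injective, so is $B_d$. Moreover, $(A_d,B_d)$ is reachable. Indeed, suppose that $cA_d=\lambda c$ and $cB_d=0$. Then $(c,0)$ annihilates $\ker M$, so it equals $aM$ for some $a$. This gives $a[\lambda E-A\ \ B]=0$, and hence $c=0$. We denote by $\nu$ the least $j$ for which $[B_d\ \cdots\ A_d^{j-1}B_d]$ has rank $n$, and we fix $K$ such that $A_d+B_dK$ is stable.

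Shrink $\Omega$ so that $f$ is a submersion and $(x,s)\mapsto(x,f(x,s))$ is a bi-Lipschitz embedding. Its image $\mathcal M$ is the *transition manifold*, of dimension $n+p$. A trajectory is a sequence whose consecutive pairs lie in $\mathcal M$. The behaviour $\mathfrak B_r$ consists of the trajectories with $|x(t)|\le r$ for all $t$. Distances between tuples or sequences of states are suprema of Euclidean distances.

The trajectory segments $(x(0),\dots,x(k))$ form a manifold $\mathcal S_k$ of dimension $n+kp$, with coordinates $x(0),s(0),\dots,s(k-1)$. We use three elementary facts.

- **(F1)** Restricting a segment to a subinterval, or to a single time, is a submersion. This holds because $f$ is one.
- **(F2)** Suppose that a random point has bounded density, supported in a fixed compact set on which a smooth map $\psi$ has rank at least $d$. Then $\Pr(|\psi-z|\le\eta)\le C\eta^d$, uniformly in $z$. To see this, take $d$ components of $\psi$ as local coordinates.
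- **(F3)** Every segment close enough to the origin extends to an element of $\mathfrak B_r$, by the feedback $s=Kx$.

**Definition 1.** The DS is *linearisable* if, in some smooth state coordinates centred at the origin, $\mathcal M$ coincides near the origin with a linear subspace.

This is static feedback linearisability of (2). By Brunovský (1970), there are positive integers $\nu_1,\dots,\nu_p$, with sum $n$ and maximum $\nu$, and row vectors $c_i$ such that

$$\{c_iA_d^k:0\le k<\nu_i\}\text{ is a basis},\qquad c_iA_d^kB_d=0\quad(k<\nu_i-1). \tag{3}$$

Thus the subspace in Definition 1 can be taken to be the shift register

$$z_{i,k}^+=z_{i,k+1},\qquad 0\le k<\nu_i-1. \tag{4}$$

The rigidity theorem also uses the usual regularity condition of feedback linearisation.

**Assumption 2.** For each $1\le j<\nu$, the matrix $\partial x(j)/\partial(s(0),\dots,s(j-1))$ has constant rank $d_j$ near the origin of $\mathcal S_j$.

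Call the linearisation *balanced* if $[B_d\ \cdots\ A_d^{j-1}B_d]$ has rank $\min\{jp,n\}$ for every $j$. This is true for generic linearisations, and always when $p=1$. In that case Assumption 2 holds, because the ranks are maximal, and $\nu$ equals

$$\mu:=\lceil n/p\rceil .$$

### 2.2 Finite abstractions & problem statement

A finite system $\Sigma_a$ has a finite state set $Q$, a set of initial states, a transition relation on $Q$, and an output map $h:Q\to\mathbb R^n$. A run is an infinite path from an initial state. We assume that every state and transition occurs in a run. As in Weber et al. (2017), the *size* of $\Sigma_a$ is its number of transitions.

**Definition 2.** The system $\Sigma_a$ is an *$(\varepsilon,\delta)$-abstraction* on $\mathfrak B_r$ if it has two properties.

1. *Soundness:* the output of every run is within $\delta$ of a trajectory of $\Sigma$.
2. *Completeness:* every element of $\mathfrak B_r$ is within $\varepsilon$ of the output of a run.

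It is *exact* if $\delta=0$. The least size of an $(\varepsilon,\delta)$-abstraction is denoted by $N_r(\varepsilon,\delta)$.

Soundness is needed because an abstract controller may select any run. For $\delta=0$, it says that $(h(q),h(q^+))\in\mathcal M$ for every transition. Then $\{(q,h(q))\}$ is a simulation relation from $\Sigma_a$ to $\Sigma$. From related initial states, any abstract controller is refined exactly by storing one input per transition.

Completeness ensures that the abstraction retains the capabilities of the plant. If a trajectory in $\mathfrak B_r$ meets a specification with margin $\varepsilon$, then some abstract run meets it. No grid structure is imposed, and several states may share an output.

**Problem 1.** Determine the growth of $N_r(\varepsilon,\delta)$ as $\varepsilon\to0$, and identify the systems for which exactness costs only a constant factor.

In what follows, $r>0$ is any sufficiently small fixed radius, $0<\varepsilon\le\varepsilon_0$ and $0\le\delta\le\varepsilon$. The positive constants $\varepsilon_0,c,C$ depend only on $\Sigma$ and $r$, and may change from line to line.

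**Example 1.** Consider

$$0=x_1+u,\qquad x_1^+=x_2+\theta x_1x_2^+ . \tag{5}$$

For $\theta=0$, these are the state equations of the reduced model in Example 4 of Chen et al. (2017). Both assumptions hold for every $\theta$, with driving variable $s=x_2^+$. The successors of $x$ form a line with slope $\theta x_1$ and intercept $x_2$. For $\theta=0$ many states share the same line, whereas for $\theta\ne0$ no two do.

## 3. The size of abstractions

### 3.1 Construction of abstractions

The constructions below follow, in order, the stabilised grids of Tabuada (2008), the normal form approach of Tabuada and Pappas (2006), and state lattices. We need their sizes for comparison.

**Proposition 3.**

1. $N_r(\varepsilon,\delta)\ge c\,\varepsilon^{-(n+p)}$ and $N_r(\varepsilon,\varepsilon)\le C\varepsilon^{-(n+p)}$.
2. If $\Sigma$ is linearisable, then $N_r(\varepsilon,0)\le C\varepsilon^{-(n+p)}$.
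3. In all cases, $N_r(\varepsilon,0)\le C\varepsilon^{-(n+p\nu)}$.

*Proof.* Let $\eta$ be a small constant multiple of $\varepsilon$. By rounding we mean rounding each coordinate towards zero to a multiple of $\eta$.

(1) By (F3), the output pairs of the abstract transitions cover a fixed neighbourhood of the origin in $\mathcal M$ within $\varepsilon$. The lower bound follows from (F2).

For the upper bound, take as transitions the roundings of the pairs in $\mathcal M$ of norm at most $r$. Make all states initial, and discard those parts that lie on no run. This system is complete and has $O(\eta^{-(n+p)})$ transitions. Each run lies within $C\eta$ of a sequence $\hat x$ satisfying $|f(\hat x(t),\hat s(t))-\hat x(t+1)|\le C\eta$, with $\hat x,\hat s=O(r)$. Start the plant at $\hat x(0)$ and apply $s=\hat s+K(x-\hat x)$. For small $r$, the error contracts in a suitable norm, up to an additive $C\eta$ per step. It therefore stays below $C\eta$, which gives soundness.

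(2) Take the grid points in a small cube in the coordinates (4), and all transitions between them that satisfy (4). These transitions lie in $\mathcal M$. Rounding preserves (4), so it turns each trajectory in $\mathfrak B_r$ into a run. There are $O(\eta^{-(n+p)})$ transitions.

(3) By the definition of $\nu$, the endpoints $(x(0),x(\nu))$ can be completed to coordinates on $\mathcal S_\nu$ near the origin. A small cube in this chart contains $O(\eta^{-(n+p\nu)})$ grid points. Each is an exact segment with both endpoints in $\eta\mathbb Z^n$. Join these segments at their endpoints to form $\Sigma_a$.

Given a trajectory in $\mathfrak B_r$, cut it into blocks of $\nu$ steps and round each block in the chart. Consecutive rounded blocks share an endpoint. They therefore form a run within $C\eta$ of the trajectory. ∎

### 3.2 Curvature of the transition relation

Let Assumption 2 hold and let $1\le j<\nu$. By the constant rank theorem, the endpoint map sends a neighbourhood $O_j$ of the origin in $\mathcal S_j$ submersively onto a submanifold $\mathcal M_j\subset\mathbb R^n\times\mathbb R^n$ of dimension $n+d_j$. After shrinking $O_j$, write

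$$\mathcal M_j=\{(x,y):\Phi_j(x,y)=0\},$$

where $\Phi_j$ is a submersion defined near the origin. By (F1), both projections of $\mathcal M_j$ are submersions. Hence $W=\ker\partial_x\Phi_j$ and $V=\ker\partial_y\Phi_j$ have dimension $d_j$. At each point of $\mathcal M_j$, define the *mixed curvature*

$$\beta_j(w,v)=\partial_x\partial_y\Phi_j[w,v],\qquad w\in W,\ v\in V.$$

For a hypersurface, this is the form underlying the rotational curvature of Phong and Stein (1986). The next lemma recasts the linearisability criterion of Grizzle (1986); see also Kolar et al. (2019, Theorem 8).

**Lemma 4.** Under Assumption 2, if every $\beta_j$ vanishes identically near the origin, then $\Sigma$ is linearisable.

*Proof.* The distributions $W\times0$ and $0\times V$ on $\mathcal M_j$ are involutive, since they are tangent to the fibres of the projections. Take sections $(w,0)$ and $(0,v)$. Their bracket is $(-D_vw,D_wv)$, where $D_w,D_v$ denote derivatives along these fields. Differentiating $\partial_y\Phi_j\,v=0$ gives

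$$\partial_y\Phi_j\,D_wv=-\beta_j(w,v)=0 .$$

Thus $D_wv\in V$, and likewise $D_vw\in W$. So $W\times V$ is involutive.

By the Frobenius theorem, its leaves are locally the fibres of a submersion into $\mathbb R^{n-d_j}$. This submersion is constant along $W\times0$, so it has the form $b_j(y)$. It is also constant along $0\times V$. Comparing dimensions gives

$$V(x,y)=\ker db_j(y)=:\Delta_j(y).$$

Now $V(x,y)$ is the image of the matrix in Assumption 2, along any small segment from $x$ to $y$. Every state near the origin is the endpoint of such a segment, by (F1). With $\Delta_0=0$, we obtain

$$\Delta_{j+1}(f(x,s))=\partial_xf\,\Delta_j(x)+\operatorname{im}\partial_sf,\qquad 0\le j\le\nu-2 .$$

Consequently, if $d\psi$ annihilates $\Delta_{j+1}$, then $\psi(f(x,s))$ does not depend on $s$. The resulting function $\psi^+(x)$ has a differential that annihilates $\Delta_j$, and $d\psi^+(0)=d\psi(0)A_d$.

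By (3), $c_i$ annihilates $\Delta_{\nu_i-1}(0)$. We can therefore choose a function $z_{i,0}$ of $b_{\nu_i-1}$, with $b_0=\mathrm{id}$, that vanishes at $0$ and has differential $c_i$ there. Define $z_{i,k+1}=z_{i,k}^+$ for $k<\nu_i-1$. By (3), these functions are local coordinates. In them, $\mathcal M$ lies in the subspace (4), which has the same dimension $n+p$. ∎

Nonzero curvature prevents two states from sharing two endpoints in certain directions.

**Lemma 5.** Suppose that $\beta_j\ne0$ at $m_*=(x_*,y_*)\in\mathcal M_j$. There exist a component $\varphi$ of $\Phi_j$, vectors $w_*\in W(m_*)$ and $v_*\in V(m_*)$, and $\tau>0$ with the following property. Let $\xi,\xi'$ be within $\tau$ of $x_*$, and let $\zeta,\zeta'$ be within $\tau$ of $y_*$. If

$$\xi'-\xi=\sigma w,\qquad \zeta'-\zeta=\sigma'v,\qquad |w-w_*|\le\tau,\quad|v-v_*|\le\tau,$$

then

$$|\varphi(\xi',\zeta')-\varphi(\xi',\zeta)-\varphi(\xi,\zeta')+\varphi(\xi,\zeta)|\ge|\sigma\sigma'|. \tag{6}$$

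*Proof.* Choose $\varphi,w_*,v_*$ with $\partial_x\partial_y\varphi(m_*)[w_*,v_*]=2$. The alternating sum equals $\sigma\sigma'$ times the average of $\partial_x\partial_y\varphi[w,v]$ over $[\xi,\xi']\times[\zeta,\zeta']$. This average is at least $1$ when $\tau$ is small. ∎

### 3.3 Transition graphs of generic DS

A *transition graph* of $F$ is a finite directed graph whose vertices are distinct points of $\mathbb R^n$, and whose edges are distinct pairs $(x,x^+)$ satisfying (1) for some input. Loops are allowed. Write $\mathsf v(G)$ and $\mathsf e(G)$ for the numbers of vertices and edges of $G$.

Fix $(E,A,B)$. Let $\mathcal F$ be the space of smooth maps $F$ with $F(0)=0$ and this linearisation, under locally uniform convergence of all derivatives. It is a Baire space.

**Lemma 6.** For all $F$ in a residual set $\mathcal F_0\subset\mathcal F$, every transition graph satisfies

$$(n-p)\,\mathsf e(G)\le n\,\mathsf v(G). \tag{7}$$

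*Proof.* Fix an abstract graph with $\mathsf v$ vertices and $\mathsf e$ edges that violates (7). A realisation assigns distinct states to its vertices and an input to each edge. There are $n\mathsf v+p\mathsf e$ unknowns and $n\mathsf e$ equations, so the equations outnumber the unknowns.

Realisations containing the edge $(0,0)$ are treated separately, by fixing that vertex at $0$ and deleting its loop. This removes $n+p$ unknowns and $n$ equations. In either case, the unknowns range over an open set $Y$. The equations say that $F$ vanishes at $k\le\mathsf e$ distinct nonzero points depending smoothly on the unknowns, and $\dim Y<nk$.

Let $\mathcal P$ be the finite-dimensional space of maps $z\mapsto|z|^2P(z)$, where $P$ is an $\mathbb R^n$-valued polynomial of degree at most $\mathsf e$. Adding such a map preserves $\mathcal F$. By interpolation, elements of $\mathcal P$ take arbitrary values at the $k$ points. For fixed $F$, the pairs in $\mathcal P\times Y$ that solve the perturbed equations therefore form a manifold of dimension

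$$\dim\mathcal P+\dim Y-nk<\dim\mathcal P .$$

Its projection to $\mathcal P$ has measure zero.

It follows that the maps $F$ with a realisation in a given compact subset of $Y$ form a closed set with empty interior. Countably many graphs and compact sets account for all violations. ∎

The same proof shows that $\mathcal F_0$ is prevalent in the sense of Hunt et al. (1992), since each excluded set is null on every translate of the corresponding $\mathcal P$.

A graph satisfying (7) can still have very many walks. The next lemma shows that every long walk contains one of only a few short ones. Its vertex ordering is in the spirit of generalised colouring numbers (Kierstead and Yang, 2003; Dvořák, 2013). All walks are directed.

**Lemma 7.** Suppose that every subgraph of $G$ satisfies (7). There is a set $\mathcal W$ of at most $2(2n\mu)^{\mu-1}\mathsf e(G)$ walks of length $\mu$ such that every walk of length $2\mu$ contains a member of $\mathcal W$.

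*Proof.* An *ear* of a subgraph $J$ is a walk of length $1\le k<\mu$ whose ends lie in $J$, whose interior vertices are distinct and outside $J$, and whose edges are not in $J$. Its ends may coincide. Adding an ear changes

$$n\,\mathsf v(J)-(n-p)\,\mathsf e(J)$$

by $n(k-1)-(n-p)k=pk-n\le-1$. By (7), this quantity is never negative.

Given a nonempty vertex set $S$, start from $S$ with no edges and add ears until none remains. At most $n|S|$ ears are added, so the resulting graph $J(S)$ has at most $n\mu|S|$ edges. Some vertex of $S$ thus meets at most $2n\mu$ edges of $J(S)$.

Every walk of length less than $\mu$ with both ends in $S$ lies in $J(S)$. Otherwise, take a part of the walk between consecutive visits to vertices of $J(S)$ that contains a missing edge. Erasing closed subwalks from its interior would give another ear.

Now order the vertices from largest to smallest. At each stage, let $S$ be the set of remaining vertices, and remove one that meets at most $2n\mu$ edges of $J(S)$. If this vertex is $z$, call these edges $D(z)$. The order has the following property: a walk of positive length less than $\mu$ from $z$ to a vertex $z'\le z$ has its first edge in $D(z)$. Likewise, such a walk from $z'\le z$ to $z$ has its last edge in $D(z)$.

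Let $\mathcal W$ consist of the walks $(z_0,\dots,z_\mu)$ whose minimum is attained at an end. Suppose that it is attained at $z_\mu$. There are $\mathsf e(G)$ choices for the first edge. For $1\le i<\mu$, the edge leaving $z_i$ lies in $D(z_i)$. This gives at most $(2n\mu)^{\mu-1}\mathsf e(G)$ walks, and the other end is symmetric.

Finally, a minimal vertex on a walk of length $2\mu$ has at least $\mu$ steps on one side. The $\mu$ steps next to it on that side form a member of $\mathcal W$. ∎

### 3.4 Main results: the cost of exact refinement

#### i) Only linearisable DS are refined at no extra cost

**Theorem 8.** Let Assumptions 1 and 2 hold. If $\Sigma$ is not linearisable, then

$$N_r(\varepsilon,\delta)\ge c\,\varepsilon^{-(n+p)}\min\{\varepsilon/\delta,\,1/\varepsilon\}^{1/6}, \tag{8}$$

where $\varepsilon/0=\infty$. Consequently, the following are equivalent.

1. $\Sigma$ is linearisable.
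2. $N_r(\varepsilon,0)=O(\varepsilon^{-(n+p)})$.
3. $N_r(\varepsilon_k,\delta_k)=O(\varepsilon_k^{-(n+p)})$ along some sequence with $\varepsilon_k\to0$ and $\delta_k/\varepsilon_k\to0$.

*Proof.* The equivalences follow from (8) and Proposition 3. To prove (8), take an $(\varepsilon,\delta)$-abstraction of size $N$. We extract from it a bipartite graph with many edges and no four-cycle.

*Step 1: test trajectories.* By Lemma 4, some $\beta_j$ is nonzero at points arbitrarily close to the origin. Let $\gamma$ be a smooth local right inverse of the endpoint map $O_j\to\mathcal M_j$, with $\gamma(0)=0$. The second projection of $\mathcal M$ is a submersion, so $\mathcal M$ also has a local parametrisation $(f^-(x,s),x)$ with $f^-(0,0)=0$.

For $m=(x,y)\in\mathcal M_j$ and $s^-,s^+\in\mathbb R^p$, consider the segment

$$\big(f^-(x,s^-),\ \gamma(m),\ f(y,s^+)\big)\in\mathcal S_{j+2}. \tag{9}$$

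By (F3), it extends to an element of $\mathfrak B_r$ whenever $m$ lies in a small compact neighbourhood of the origin and $s^\pm$ lie in a small ball. Pick $m_*$ in the interior of this neighbourhood with $\beta_j(m_*)\ne0$. Take $\varphi,w_*,v_*,\tau$ from Lemma 5.

Extend $(w_*,0)$ and $(0,v_*)$ to smooth sections of $W\times0$ and $0\times V$. Let $\phi_w^t$ and $\phi_v^t$ be their flows on $\mathcal M_j$. For a large constant $L$, fixed in Step 4, put

$$\eta=L\max\{\varepsilon,\sqrt\delta\},\qquad R=\lfloor\sqrt\varepsilon/\eta\rfloor .$$

If $R=0$, the minimum in (8) is less than $L^2$, and Proposition 3(1) suffices. So assume $R\ge1$.

Choose $m$ uniformly in a small fixed neighbourhood of $m_*$. Independently, choose $s^-,s^+$ uniformly in their ball. Define

$$m_{ik}=\phi_v^{k\eta}\phi_w^{i\eta}(m),\qquad 0\le i,k\le R .$$

Let $x_i$ be the first component of $m_{i0}$, and let $y_k$ be the second component of $m_{0k}$. Then

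$$m_{ik}=(x_i,\ y_k+O(\varepsilon)). \tag{10}$$

Indeed, $\phi_v$ fixes the first component. The error in the second is a smooth function of the two flow times that vanishes when either is zero. It is therefore $O(i\eta\cdot k\eta)=O(\varepsilon)$.

*Step 2: the vertices.* For $1\le i,k\le R$, put

$$a_i=(f^-(x_i,s^-),x_i),\qquad b_k=(y_k,f(y_k,s^+)).$$

Let $\mathcal A$ be the set of pairs consisting of an index $i$ and an abstract transition whose output pair is within $C_1\varepsilon$ of $a_i$. Define $\mathcal B$ in the same way from the $b_k$. The constant $C_1$ is fixed in Step 3 and does not depend on $L$.

The flows are used for times at most $\sqrt\varepsilon$, so $m_{i0}$ and $m_{0k}$ have uniformly bounded densities. The maps $(m_{i0},s^-)\mapsto a_i$ and $(m_{0k},s^+)\mapsto b_k$ have rank $n+p$. By (F2), each abstract transition is selected for a given index with probability at most $C\varepsilon^{n+p}$. We can thus fix $m,s^-,s^+$ such that

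$$|\mathcal A|+|\mathcal B|\le CRN\varepsilon^{n+p}. \tag{11}$$

*Step 3: the edges.* For each $(i,k)$ with $1\le i,k\le R$, use completeness to choose one run whose output starts within $\varepsilon$ of the segment (9) for $m_{ik}$. By (10), we can fix $C_1$ so that its first transition, labelled $i$, lies in $\mathcal A$, and its transition from time $j+1$ to $j+2$, labelled $k$, lies in $\mathcal B$. Join these two vertices. The resulting bipartite graph has exactly one edge for each $(i,k)$, so it has $R^2$ edges.

Attach to each vertex of $\mathcal A$ the output $\xi$ of the target of its transition. Attach to each vertex of $\mathcal B$ the output $\zeta$ of the source of its transition. For an edge, these are the outputs of the chosen run at times $1$ and $j+1$.

By soundness, this run is within $\delta$ of a true trajectory. Between times $1$ and $j+1$, that trajectory is within $2\varepsilon$ of $\gamma(m_{ik})$, so this part of it lies in $O_j$ for small $\varepsilon$. Its endpoints then lie in $\mathcal M_j$. Hence

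$$|\varphi(\xi,\zeta)|\le C_2\delta\quad\text{on every edge}, \tag{12}$$

with $C_2$ independent of $L$.

*Step 4: there is no four-cycle.* Suppose that a four-cycle has labels $i,i',k,k'$ and attached points $\xi,\xi',\zeta,\zeta'$. Each label pair has only one edge, so $i\ne i'$ and $k\ne k'$.

The quotient $(x_{i'}-x_i)/((i'-i)\eta)$ is an average of the first vector field near $m_*$. It is within $\tau/2$ of $w_*$ if the neighbourhood in Step 1 and $\varepsilon_0$ are small enough. Replacing $x_i,x_{i'}$ by $\xi,\xi'$ changes the quotient by at most $2C_1/L$. The same holds for $\zeta'-\zeta$ and $v_*$.

Fix $L\ge4C_1/\tau$ with $L^2>4C_2$. Then Lemma 5 applies, and (6) and (12) give $\eta^2\le4C_2\delta$. This is impossible, because $\eta>0$ and $\eta^2\ge L^2\delta$.

A graph with $\mathsf v$ vertices and no four-cycle has $O(\mathsf v^{3/2})$ edges (Kővári et al., 1954). With (11), this gives

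$$R^2\le C(RN\varepsilon^{n+p})^{3/2},\qquad\text{so}\qquad N\ge c\,\varepsilon^{-(n+p)}R^{1/3}.$$

Since $R\ge(2L)^{-1}\min\{\varepsilon/\delta,1/\varepsilon\}^{1/2}$, we obtain (8). ∎

The extra factor in (8) has the right form, up to its exponent. Indeed, $N_r(\varepsilon,\delta)$ is at most $N_r(\varepsilon,0)$, and at most $N_r(\delta,\delta)$ when $\delta>0$. So Proposition 3 bounds the factor above by $C\min\{(\varepsilon/\delta)^{n+p},\varepsilon^{-p(\nu-1)}\}$.

#### ii) The optimal size for generic DS

**Theorem 9.** Let Assumption 1 hold, and let $F$ belong to the residual set $\mathcal F_0$. Every exact abstraction of resolution $\varepsilon$ on $\mathfrak B_r$ has at least $c\,\varepsilon^{-(n+p\mu)}$ states and at least $c\,\varepsilon^{-(n+p\mu)}$ transitions. If the linearisation is balanced, then

$$N_r(\varepsilon,0)=\Theta\big(\varepsilon^{-(n+p\lceil n/p\rceil)}\big).$$

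In particular, for $p=1$ the optimal size is $\Theta(\varepsilon^{-2n})$.

*Proof.* The outputs of the abstract states and transitions form a transition graph $G$. By Lemma 6, all its subgraphs satisfy (7). Let $\mathcal W$ be the set given by Lemma 7.

Choose a segment uniformly from a small fixed neighbourhood of the origin in $\mathcal S_{2\mu}$. By (F3) and completeness, it lies within $\varepsilon$ of a walk in $G$. One of its $\mu+1$ subsegments of length $\mu$ is therefore within $\varepsilon$ of a member of $\mathcal W$.

For a given position and a given member, this has probability at most $C\varepsilon^{n+p\mu}$, by (F1) and (F2). Hence

$$1\le C|\mathcal W|\varepsilon^{n+p\mu}\le C\,\mathsf e(G)\,\varepsilon^{n+p\mu}.$$

The abstraction has at least $\mathsf e(G)$ transitions. By (7), it has at least $\mathsf e(G)/n$ states. When $\nu=\mu$, Proposition 3(3) gives the matching upper bound. ∎

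The state lattice in Proposition 3(3) matches a trajectory by looking ahead to the end of each block. One might ask instead for a match that is made step by step. Say that $\Sigma_a$ *$\varepsilon$-simulates* $\Sigma$ if there is a relation $\mathcal R\subset\{|x|\le r\}\times Q$, containing a pair $(0,q)$, such that for all $(x,q)\in\mathcal R$:

- $|x-h(q)|\le\varepsilon$;
- for every successor $x^+$ of $x$ with $|x^+|\le r$, there is a transition $q\to q^+$ with $(x^+,q^+)\in\mathcal R$.

For linearisable systems, the rounding map in Proposition 3(2) gives such a relation. For generic systems there is none, so the behavioural form of completeness is essential.

**Corollary 10.** Let Assumption 1 hold and let $F\in\mathcal F_0$. For small $\varepsilon$, no exact finite abstraction $\varepsilon$-simulates $\Sigma$, whatever its size.

*Proof.* Choose a closed ellipsoid $X$ about the origin, inside the ball of radius $r$, that $x\mapsto f(x,Kx)$ maps into its interior. Add $n+1$ distinct small constant vectors to $Kx$. This gives every $x\in X$ at least $n+1$ successors in $X$, pairwise at least $c$ apart.

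Suppose that $\mathcal R$ exists and $2\varepsilon<c$. Let $P$ be the set of outputs of abstract states related to points of $X$. It is finite and nonempty, and each of its points has at least $n+1$ distinct successors in $P$. This contradicts (7). ∎

#### iii) Analytic DS in the plane

Theorem 9 does not identify any particular system as generic. For two states and one input, we can treat every analytic system.

**Theorem 11.** Let Assumption 1 hold, let $n=2$ and $p=1$, and let $F$ be real analytic. Then

$$N_r(\varepsilon,0)=\begin{cases}\Theta(\varepsilon^{-3})&\text{if }\Sigma\text{ is linearisable},\\ \Theta(\varepsilon^{-4})&\text{otherwise.}\end{cases}$$

*Proof.* Here $\nu=2$ and Assumption 2 holds. By Proposition 3, only the lower bound in the second case remains. By Lemma 4 and analyticity, $\beta_1$ is nonzero on an open dense subset of $\mathcal M$ near the origin. We use no other consequence of analyticity.

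*Step 1: a periodic trajectory with nonzero curvature.* Small two-step segments are determined by their endpoints. Let $\chi(x,z)$ be the middle state of the segment from $x$ to $z$. Every small transition $(x,y)$ lies on the three-cycle $x,y,\chi(y,x)$.

The map $(x,y)\mapsto(y,\chi(y,x))$ is continuous and its third iterate is the identity, so it is a local homeomorphism of $\mathcal M$. Intersecting three open dense sets, we find a three-periodic trajectory $\bar x$, with $|\bar x(t)|<r$, such that $\beta_1\ne0$ on all its transitions.

For each $t$, choose small convex neighbourhoods $U_t$ of $\bar x(t)$ and $U_t'$ of $\bar x(t+1)$, periodically in $t$. By the implicit function theorem, we can arrange that the successors in $U'_t$ of each $\xi\in U_t$ form a simple arc.

Two such arcs share at most one point. Indeed, suppose that $\xi\ne\xi'$ have common successors $\zeta\ne\zeta'$. By Rolle's theorem, $\xi'-\xi$ lies in $\ker\partial_x\Phi_1$ at some point of $U_t\times U_t'$, and $\zeta'-\zeta$ lies in $\ker\partial_y\Phi_1$ at another. For small neighbourhoods, Lemma 5 then applies. But the left side of (6) is zero.

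We can therefore use the Szemerédi–Trotter theorem for arcs (Székely, 1997). It states that $k$ simple plane arcs, any two sharing at most one point, have at most

$$C\big((kl)^{2/3}+k+l\big) \tag{13}$$

incidences with $l$ points.

*Step 2: a weighted lower bound.* Take an exact abstraction of size $N$. Choose the states $X(2t)$ independently and uniformly in discs of small fixed radius about $\bar x(2t)$. Put $X(2t+1)=\chi(X(2t),X(2t+2))$. Then $X\in\mathfrak B_r$, and $X$ stays close to $\bar x$.

Fix an integer $k\ge\max\{1,\log|Q|\}$. Let $Z=(Z_0,\dots,Z_{2k})$ be the output of the first abstract path, in a fixed enumeration, that is within $\varepsilon$ of $X$ up to time $2k$. If the discs and $\varepsilon_0$ are small, then $(Z_t,Z_{t+1})\in\mathcal M\cap(U_t\times U_t')$.

Each value of $Z$ has probability at most $(C\varepsilon^2)^k$. Its Shannon entropy thus satisfies $\mathsf H(Z)\ge k(2\log(1/\varepsilon)-C)$. Applying the chain rule in both time directions gives

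$$\sum_{t<2k}\big(\mathsf H(Z_{t+1}\mid Z_t)+\mathsf H(Z_t\mid Z_{t+1})\big)\ge2\mathsf H(Z)-2\log|Q| .$$

For some $t$, the summand is therefore at least $2\log(1/\varepsilon)-C$.

Fix this $t$. Let $\pi$ be the law of $(Z_t,Z_{t+1})$, and let $I$ be its support, so that $|I|\le N$. Let $a,b$ be the square roots of its marginals. The summand equals $2\,\mathbb E\log(ab/\pi)$, so Jensen's inequality gives

$$\sum_{(\xi,\zeta)\in I}a(\xi)b(\zeta)\ge c/\varepsilon. \tag{14}$$

Moreover, $\sum a^2=\sum b^2=1$. By (F1) and (F2), $a,b\le C\varepsilon$.

*Step 3: counting incidences.* Let $P_i=\{\xi:2^{-i-1}<a(\xi)\le2^{-i}\}$ and $\alpha_i=\sum_{P_i}a^2$. Then $|P_i|\le4^{i+1}\alpha_i$. Define $P'_l$ and $\alpha'_l$ from $b$ in the same way.

For $\lambda>0$, the classes with $2^{-i-l}\le\lambda$ contribute at most $\lambda N$ to (14). By (13), the remaining nonempty classes contribute at most

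$$C\sum_{2^{i+l}<1/\lambda}\Big(2^{(i+l)/3}(\alpha_i\alpha'_l)^{2/3}+2^{i-l}\alpha_i+2^{l-i}\alpha'_l\Big).$$

For each fixed value of $i+l$, the Cauchy–Schwarz inequality gives $\sum(\alpha_i\alpha_l')^{2/3}\le\sum(\alpha_i\alpha'_l)^{1/2}\le1$. So the first terms sum to at most $C\lambda^{-1/3}$.

Next, $2^{i-l}<4^{-l}/\lambda$, and $2^{-l}\le C\varepsilon$ for nonempty classes. So the second terms sum to at most $C\varepsilon^2/\lambda$, and the third terms are symmetric. Altogether,

$$c/\varepsilon\le\lambda N+C\big(\lambda^{-1/3}+\varepsilon^2/\lambda\big).$$

Take $\lambda=L\varepsilon^3$, with the constant $L$ so large that the last term is at most $c/(2\varepsilon)$. Then $N\ge c/(2L\varepsilon^4)$. ∎

**Example 2 (Example 1, continued).** For (5), take $\Phi_1(x,y)=y_1-x_2-\theta x_1y_2$. At the origin, $W$ and $V$ are spanned by the first and second unit vectors, and $\beta_1=-\theta$ on this pair. For $\theta=0$, the optimal exact size is $\Theta(\varepsilon^{-3})$. For every $\theta\ne0$, the proof above applies and the optimal exact size is $\Theta(\varepsilon^{-4})$. Refinement with error $\varepsilon$ costs $\Theta(\varepsilon^{-3})$ in both cases.

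## 4. Conclusion

Near an equilibrium with reachable linearisation, a smooth descriptor system has exact finite abstractions of every resolution. Under the constant-rank condition, they are as small as approximate abstractions only if the system is linear in suitable coordinates. For generic systems, joining grid points by feasible motions is optimal up to a constant factor.

The results are local and concern abstractions of the full state. We do not claim that the exponent $1/6$ in Theorem 8 is optimal. The exact growth rate for a given polynomial system with more than two states remains open in general, as does the case of partial outputs.
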